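# A Counting Proof of the Lower Bound for Non-Adaptive Estimation of the Number of Defective Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that a non-adaptive randomized group testing algorithm needs $\Omega(\log n)$ tests to estimate the number of defectives among $n$ items within a constant factor, with constant success probability on every input. This implies Bshouty's $\Omega(\log n/\log\log n)$ bound and recovers the tight bound of Bshouty, Cheung, Harcos, Hatami and Ostuni. The proof uses one fixed chain of defective sets and linearity of expectation.

**Keywords and phrases** Group Testing, Estimation, Lower Bounds, Non-Adaptive Algorithms

## 1 Introduction

In group testing, an unknown subset $I$ of a set $X$ of $n$ *items* is *defective*. A *test*, or *query*, is a set $Q\subseteq X$, and its answer reveals whether $Q$ meets $I$. The model goes back to Dorfman's work on pooled blood samples [10]; see [1] for a survey. To *estimate the number of defectives within a factor $\lambda$* is to find an integer $D$ with $|I|\le D\le\lambda|I|$. Such estimates are used, for example, to measure infection rates [13].

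An *adaptive* algorithm may look at earlier answers before it chooses a query. With randomization, $O(\log\log n)$ adaptive queries suffice for a constant factor and a constant failure probability [5, 11]. A *non-adaptive* algorithm commits to all its queries in advance, and then the corresponding upper bound is $O(\log n)$ [2, 9].

Damaschke and Sheikh Muhammad [8] proved a matching lower bound for non-adaptive algorithms that place items in queries independently at random, and conjectured that it holds in general. The main theorem of Bshouty [2, Theorem 3] is the general lower bound $\Omega(\log n/\log\log n)$, which also follows from the technique of Ron and Tsur [12]. Bshouty [3] later reduced the denominator to any fixed iterate of the logarithm. The conjecture was settled independently by Bshouty and Harcos [7] and by Cheung, Hatami and Ostuni, and the two works were combined in [6].

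These proofs of the general bounds draw the defective set at random. They then show that a query is informative only when its size is close to $n/|I|$, a principle called scale locality in [4]. The proof in [2] finds a range of sizes that the queries are likely to miss, and bounds the probability of an unexpected answer outside that range. The proof in [7] uses Yao's principle and a product inequality for the query sizes. The shortest proof we know of, that of [6], bounds the total variation distance between two distributions of answers. It uses a coupling, and it sums hypergeometric tail bounds over several ranges of scales.

In this paper we show that neither random defective sets nor query sizes are needed. We prove that a non-adaptive algorithm that estimates within a factor $\lambda\ge1$, with failure probability at most $\delta<1$ on every input, must ask more than

$$(1-\delta)\,\frac{\log n}{\log(\lfloor\lambda\rfloor+1)}-1$$

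queries. For the parameters $\lambda=1.5$ and $\delta=1/4$ of [2], this is $\frac34\log_2 n-1$.

The order of this bound is due to [6, 7], and our contribution is the proof. Some of its ingredients are also known. Defective sets whose sizes are powers of $\lfloor\lambda\rfloor+1$ appear in [6], and nested pairs of random defective sets appear in [7]. Bounding the number of outputs by the number of answer vectors is the standard counting argument of group testing [1]. The step that we have not seen used for this problem is to do the counting along a single chain, where $s$ queries have at most $s+1$ answer vectors instead of $2^s$.

Section 2 contains the definitions and the one lemma that we need. Section 3 proves the lower bound. Section 4 extends it to monotone queries, which include the threshold queries of [6].

## 2 Preliminary Results

The items are $X=[n]=\{1,\dots,n\}$. When the defective set is $I\subseteq X$, a query $Q\subseteq X$ has answer $1$ if $Q\cap I\neq\emptyset$, and answer $0$ otherwise.

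A *non-adaptive randomized algorithm* $A$ with $s$ queries draws a random seed $\sigma$, whose distribution does not depend on $I$. The seed determines queries $Q_1,\dots,Q_s$. The output $A(\sigma,I)$ is determined by $\sigma$ and the answers to these queries. An algorithm that asks fewer queries on some seeds can be padded with empty queries. We place no restriction on running time.

Call an output $D$ *correct for $I$* if $|I|\le D\le\lambda|I|$. We say that $A$ *$\lambda$-estimates the number of defectives with probability at least $1-\delta$* if, for every $I\subseteq X$,

$$\Pr_\sigma\,[A(\sigma,I)\text{ is correct for }I]\ge1-\delta .$$

**Lemma 1.** *Let $A$ be a non-adaptive algorithm with $s$ queries, and let $I_0\subseteq I_1\subseteq\dots\subseteq I_m\subseteq X$. For every seed $\sigma$, the outputs $A(\sigma,I_0),\dots,A(\sigma,I_m)$ take at most $s+1$ distinct values.*

**Proof.** Fixing $\sigma$ fixes the queries. A query that meets $I_j$ also meets $I_{j+1}$. So, as $j$ increases, each of the $s$ answers changes at most once. The output can change only when some answer changes, and hence it changes at most $s$ times. ∎

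## 3 Lower Bound for Randomized Algorithms

The idea is to run the algorithm, with the same seed, on a chain of defective sets that grow by a factor greater than $\lambda$ at each step. Each of these sets requires a different output, and Lemma 1 limits the number of outputs available.

**Theorem 2.** *Let $\lambda\ge1$, $0\le\delta<1$ and $b=\lfloor\lambda\rfloor+1$. If a non-adaptive randomized algorithm with $s$ queries $\lambda$-estimates the number of defectives with probability at least $1-\delta$, then*

$$s>(1-\delta)\log_b n-1 .$$

*In particular, $s=\Omega(\log n)$ when $\lambda$ and $\delta$ are constants.*

**Proof.** Let $A$ be the algorithm, let $m=\lfloor\log_b n\rfloor$, and put

$$I_j=\{1,2,\dots,b^j\},\qquad j=0,1,\dots,m .$$

The correct outputs for $I_j$ lie in $[b^j,\lambda b^j]$. These intervals are pairwise disjoint because $\lambda<b$, so no value is correct for two of the sets.

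Let $Z(\sigma)$ be the number of indices $j$ for which $A(\sigma,I_j)$ is correct for $I_j$. The outputs at these indices are distinct, so Lemma 1 gives $Z(\sigma)\le s+1$ for every $\sigma$. By linearity of expectation,

$$s+1\;\ge\;\mathbf E_\sigma[Z]\;=\;\sum_{j=0}^m\Pr_\sigma\,[A(\sigma,I_j)\text{ is correct for }I_j]\;\ge\;(1-\delta)(m+1)\;>\;(1-\delta)\log_b n .\qquad∎$$

Taking $\lambda=1.5$ and $\delta=1/4$ gives $s>\frac34\log_2n-1$, which implies Theorem 3 of [2]. The parameter $\lambda$ may also depend on $n$. For $\lambda=\Theta(\log n)$ and constant $\delta$ we get $\Omega(\log n/\log\log n)$, as remarked in [2] for that case.

The factor $\log\log n$ is lost in [2] to a union bound, which is needed there to predict the answers of all the queries at once. The proof above does not predict any answer, so this loss does not arise.

## 4 Lower Bound for Monotone Queries

Lemma 1 uses only the fact that adding defectives cannot turn an answer from $1$ to $0$. Define a *monotone query* to be a function $f:2^X\to\{0,1\}$ such that $f(I)\le f(J)$ whenever $I\subseteq J$. Its answer on the defective set $I$ is $f(I)$. An example is the *threshold query* that asks whether $|Q\cap I|\ge t$. In the next statement we also restrict the size of $I$ and let the number of queries vary with the seed.

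**Theorem 3.** *Let $\lambda,\delta,b$ be as in Theorem 2, and let $1\le L\le U\le n$ be integers. Let $A$ be a non-adaptive randomized algorithm that asks $s(\sigma)$ monotone queries on seed $\sigma$. Suppose that for every $I$ with $L\le|I|\le U$, the output of $A$ is correct with probability at least $1-\delta$. Then*

$$\mathbf E_\sigma[s(\sigma)]>(1-\delta)\log_b(U/L)-1 .$$

**Proof.** Let $m=\lfloor\log_b(U/L)\rfloor$ and $I_j=\{1,\dots,Lb^j\}$ for $j=0,\dots,m$. Each of these sets has size between $L$ and $U$, and no value is correct for two of them. For a fixed seed $\sigma$, each answer changes at most once along the chain, so $A$ is correct on at most $s(\sigma)+1$ of the sets. Taking expectations gives $\mathbf E_\sigma[s(\sigma)]+1\ge(1-\delta)(m+1)>(1-\delta)\log_b(U/L)$. ∎

For $\delta=1/3$, $\lambda=1+\Omega(1)$ and $\log_b(U/L)\ge2$, this is the bound $\Omega(\log_\lambda(U/L))$ proved for threshold queries in [6, Theorem 1.2].
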